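\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof:}\ }{\hfill$\Box$\par\medskip}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bP}{\bm{\Phi}}
\newcommand{\be}{\bm{e}}
\newcommand{\by}{\bm{y}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bv}{\bm{\varphi}}

\begin{document}
\title{When is the roots method well conditioned?\\ Renewal and correlated service in the $GI/MSP/1/\infty$ queue with single exponential vacation}
\author{Claude}
\date{Autonomous unpublished manuscript}
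\maketitle

\begin{abstract}
We study a single-server queue with renewal arrivals, a Markovian service process ($MSP$) of order $m$, and an optional single exponential vacation. The roots method expands its waiting-time and pre-arrival system-length distributions over the roots of a characteristic equation. The sum $K$ of the moduli of the coefficients measures the cancellation in this expansion. We vary the load by thinning the arrival stream; for Poisson arrivals this is the usual change of arrival rate. For phase-type renewal service and an arbitrary inter-arrival distribution with finite mean, we prove that $K\le C\varepsilon^{-1}m\log^2(m/\varepsilon)$ outside a set of loads of logarithmic measure $\varepsilon$. The constant $C$ is absolute, and the dependence on $m$ is optimal up to logarithms. For a general $MSP$, under two non-degeneracy conditions, repeated roots occur at no more than $m(m-1)$ loads. The bound on $K$ does not extend to correlated service: we exhibit service processes for which, at every load, the expansion does not exist or has coefficients exponentially large in $m$. Finally, if one auxiliary phase is added and the service phase is redrawn from a randomly chosen distribution at a sufficiently small fraction $\delta$ of the service completions, then $K\le C(\delta\varepsilon)^{-1}m^3\log^2(m/\varepsilon)$ with probability at least $1-\varepsilon$.
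\end{abstract}
\tableofcontents

\section{Introduction}

When the service mechanism of a single-server queue has finitely many phases, its steady-state distributions can be written in terms of the roots of a characteristic equation. The idea goes back at least to Smith \cite{smith}. It has grown into a general computational method, see Chaudhry et al.\ \cite{cat} for renewal service and Chaudhry et al.\ \cite{csp} for the Markovian service process ($MSP$). Banik et al.\ \cite{bca} applied it to the $PH/MSP/1/\infty$ queue with single exponential vacation, expressing the pre-arrival probabilities through one geometric sequence for each root. A formula of this kind presupposes that no root enters with multiplicity. It is of numerical use only if its coefficients are of moderate size, since large coefficients must cancel to produce a probability.

Whether one can count on these two properties is an old point of dispute. The danger of repeated or nearly repeated roots was among the reasons for the matrix-geometric method of Neuts \cite{neuts}. Chaudhry, Harris and Marchal \cite{chm} replied that the equations of queueing theory are so well structured that trouble is rare. They gave conditions for distinct roots in the $G/E_k/1$ and $E_k/G/1$ queues, located the roots for generalized Erlang service, and supported their view by extensive computation. Gail et al.\ \cite{ght} developed a spectral theory which allows multiple roots. We know of no earlier bound on the coefficients that is polynomial in the number of phases and covers general phase-type service.

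The closest quantitative results belong to numerical linear algebra. Banks et al.\ \cite{bkms} showed that a small complex Gaussian perturbation gives any matrix a polynomially conditioned basis of eigenvectors. Banks et al.\ \cite{bgks} and Jain et al.\ \cite{jss} did the same for real perturbations. These theorems perturb every entry of the matrix independently. Deterministic regularisation is studied by Colbrook \cite{colbrook}, and the paths of eigenvalues under rank-one perturbations by Ran and Wojtylak \cite{rw}. In a queue the equation is in general transcendental, and one would like to leave the service distribution alone and vary only the load.

In this paper we prove a precise form of the thesis of \cite{chm} for all $GI/PH/1$ queues, and show that it fails for correlated service. The load is varied by thinning the arrival stream, and $K$ denotes the sum of the moduli of the coefficients. Our main result, Theorem \ref{main}, says that for renewal service with $m$ phases
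\[
K\le C\varepsilon^{-1}m\log^2(m/\varepsilon)
\]
outside a set of loads of logarithmic measure $\varepsilon$. The bound does not involve the inter-arrival distribution, the service rates or the vacation rate. Thus at most loads only $O(\log m)$ digits are lost to cancellation. For a general $MSP$, Theorem \ref{distinct} limits the number of loads with a repeated root to $m(m-1)$, provided the characteristic polynomial of the $MSP$ is square-free and $z=0$ is not a root. Theorem \ref{fail} gives correlated service processes for which the expansion breaks down at every load. Theorem \ref{repair} restores a polynomial bound by a small random change of the service process. Section \ref{examples} shows that the order $m$ in the main result is right up to logarithms, and that thinning cannot be replaced by a change of time scale.

The proofs rest on one observation: the coefficient of a root is controlled by the speed at which the root moves when the load changes. The integral of the speed is the length of the curve traced by the roots, and we bound this length in the hyperbolic metric. Two tools are borrowed from other subjects. Lengths are estimated by counting intersections with lines, as in Spijker \cite{spijker}, and near-critical points of an analytic function are handled by polynomial approximation, as in Yomdin \cite{yomdin}.

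\section{Description of the model}

There is one server and an infinite buffer, and customers are served in order of arrival. Arrivals, services and vacations are mutually independent. We write $\HH=\{\theta:\re\theta>0\}$, and $\be$ for a column of ones. The letters $C$ and $c$ denote positive absolute constants which may change from line to line.

\medskip\noindent{\bf Arrivals.} The inter-arrival times are independent copies of a random variable $A>0$ with finite mean $1/\lambda$ and transform $a(\theta)=Ee^{-\theta A}$. If each arrival is retained independently with probability $\kappa\in(0,1]$, we get a renewal stream with rate $\kappa\lambda$ and transform
\begin{equation}\label{thin}
a_\kappa(\theta)=\frac{\kappa a(\theta)}{1-(1-\kappa)a(\theta)}.
\end{equation}

\noindent{\bf Services.} The service process is an $MSP$ $(\bL_0,\bL_1)$ of order $m\ge2$, with $\bL_0+\bL_1$ irreducible and with mean rate $\mu^*>0$. Transitions in $\bL_1$ complete a service and those in $\bL_0$ do not. The phase is frozen when nobody is being served. Put
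\[
\bl=\bL_1\be,\qquad \bP(\theta)=(-\theta\bI-\bL_0)^{-1}\bL_1 .
\]
If a service of length $S$ starts in phase $i$ and the next one starts in phase $J'$, then $\Phi_{ij}(\theta)=E_i[e^{\theta S};J'=j]$ for small $\re\theta$. Phase-type renewal service is the case $\bL_1=\bl\bb$ with $\bb$ a probability vector. We then write $b(\theta)=\bb\bP(\theta)\be$ for the rational function extending $Ee^{\theta S}$.

The load is $\rho=\lambda/\mu^*$, and thinning changes it to $\kappa\rho$. Let
\[
\KK=\{\kappa\in(0,1]:\kappa\rho<1\}.
\]
The \emph{logarithmic measure} of a subset of $\KK$ is its measure under $d\kappa/\kappa$. It dominates the Lebesgue measure of the corresponding set of loads. If $\lambda=\mu^*$, then $\kappa$ is the load itself and ranges over $(0,1)$.

\medskip\noindent{\bf Vacations.} Each time the system empties, the server leaves for one exponential period with rate $\gamma$, after which it is available again. Put $\omega=a(\gamma)$. We allow $\gamma=\infty$, meaning that there are no vacations; all terms and conditions involving $\gamma$ are then omitted. The distance from $\theta\in\HH$ to the boundary of $\HH\setminus\{\gamma\}$ is
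\[
d(\theta)=\min(\re\theta,\,|\theta-\gamma|).
\]

\section{The characteristic equation and the transform of the waiting time}

Let $P(\theta,z)=\det(\theta\bI+\bL_0+z\bL_1)$. By the \emph{roots} we mean the solutions of
\begin{equation}\label{char}
P(\theta,a(\theta))=0,\qquad\theta\in\HH .
\end{equation}
The equation used in \cite{bca} is $\det[z\bI-\bm S(z)]=0$, $|z|<1$, with $\bm S(z)=a(-\bL_0-z\bL_1)$. By the spectral mapping theorem its solutions are the numbers $z=a(\theta)$ with $\theta$ a root of (\ref{char}). The first lemma collects known facts, see \cite{ght} and Sengupta \cite{sengupta}. We give the proof because its argument is needed again.

\begin{lemma}\label{count}
Let $0\le r\le1$, and suppose that $r<1$ or $\rho<1$. Then $P(\theta,ra(\theta))$ has exactly $m$ zeros in $\HH$, counted with multiplicity, and each satisfies $|\theta|\le m\re\theta$.
\end{lemma}
\begin{proof}
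For all small $\tau>0$ the Perron eigenvalue of $ra(\tau)\bP(\tau)$ is less than 1. For $r<1$ this follows by continuity. For $r=1$ the eigenvalue equals 1 at $\tau=0$ and has right derivative $1/\mu^*-1/\lambda<0$. Hence, for $0\le r'\le r$,
\[
P(\theta,r'a(\theta))=\det(\theta\bI+\bL_0)\det(\bI-r'a(\theta)\bP(\theta))
\]
has no zero on $\re\theta=\tau$. Its zeros in $\HH$ have modulus at most $\|\bL_0\|+\|\bL_1\|$. Their number in $\re\theta>\tau$ is therefore the same as for $r'=0$, namely $m$.

Let $r<1$. The iteration $\bG\mapsto\bL_0+r\bL_1Ee^{\bG A}$, started at $\bL_0$, increases to a fixed point $\bG\ge\bL_0$ with $\bG\be\le-(1-r)\bl$. So $\bG$ is a non-singular sub-generator. Direct integration gives
\[
\theta\bI+\bL_0+ra(\theta)\bL_1=\Big(\bI-r\bL_1E\int_0^Ae^{-\theta(A-u)}e^{\bG u}du\Big)(\theta\bI+\bG),
\]
so the $m$ zeros are the eigenvalues of $-\bG$. By the theorem of Dmitriev and Dynkin \cite{dd}, the eigenvalues $\zeta$ of a generator of order $n$ satisfy $|\im\zeta|\le\cot(\pi/n)|\re\zeta|$. Taking $n=m+1$ gives $|\theta|\le\re\theta/\sin(\pi/(m+1))\le m\re\theta$. The case $r=1$ follows by continuity.
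\end{proof}

For the rest of this section $\rho<1$ and the queue is in steady state. Let $W$ be the time a customer waits before service, $J$ the phase in which that service starts, $S$ its length, and $A$ the next inter-arrival time. Put
\[
U=A-W-S,\qquad g(\theta)=Ee^{\theta W},
\]
and define row vectors $\bw$ and $\by$ by $w_j(\theta)=E[e^{\theta W};J=j]$ and
\begin{equation}\label{ydef}
y_j(\theta)=E\Big[1-e^{-\theta U}+\frac{\theta}{\gamma-\theta}\,e^{-\gamma U};\ U>0,\ J'=j\Big].
\end{equation}
Let $p=E[e^{-\gamma U};U>0]$. An arrival finds the server on vacation and $n$ customers present with probability $p\omega^n$. Summing over $n\geq0$ gives $p\le1-\omega$.

\begin{lemma}\label{transform}
The function $g$ is rational, and its poles lie among the roots and $\gamma$. For $\theta\in\HH$ with real part $x$,
\begin{align}
g(\theta)&=\by(\theta)\big(\bI-a(\theta)\bP(\theta)\big)^{-1}\be,\label{gform}\\
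\sum_j|y_j(\theta)|&\le\frac{3|\theta|\,(1-a(x))}{d(\theta)}.\label{ybound}
\end{align}
\end{lemma}
\begin{proof}
The next customer waits $-U$ if $U\le0$, and $(V-U)^+$ otherwise, where $V$ is the vacation time. Stationarity gives $\bw(\bI-a\bP)=\by$ on the imaginary axis.

On this axis $\bI-a\bP$ is invertible except at $0$, because the service times have densities. So $\bw$, which is analytic and bounded in the left half-plane, continues across the punctured axis as $\by(\bI-a\bP)^{-1}$. Since $\rho\ne1$, the determinant of $\bI-a\bP$ is asymptotic to a non-zero multiple of $\theta$ as $\theta\to0$ in $\overline\HH$. The singularity at 0 is thus at most a pole, and it is removable because $\bw$ is bounded on the left. At infinity $\bP\to\bm0$ and $\by$ is bounded, so $\bw$ is rational. The location of its poles follows from $(\bI-a\bP)^{-1}=(\theta\bI+\bL_0+a\bL_1)^{-1}(\theta\bI+\bL_0)$.

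For $0<U\le A$ we have $|1-e^{-\theta U}|\le(|\theta|/x)(1-e^{-xA})$. As $1-a$ is concave and increasing, $p\le1-a(\gamma)\le\max(1,\gamma/x)(1-a(x))$. Hence the left side of (\ref{ybound}) is at most
\[
\frac{|\theta|(1-a(x))}{x}\Big(1+\frac{\max(x,\gamma)}{|\gamma-\theta|}\Big).
\]
Now use $\max(x,\gamma)\le x+|\gamma-\theta|$.
\end{proof}

Let $N^-$ be the number of customers in the system at a pre-arrival epoch. An arrival finds at least $n$ customers who have not begun service exactly when the $n$th previous customer is still waiting. Therefore
\begin{equation}\label{length}
\Pr(N^->n)=\Pr(W>A_1+\dots+A_n)-p\omega^n,\qquad n\ge0,
\end{equation}
where the $A_i$ are inter-arrival times independent of $W$. If all the poles $\theta$ of $g$ are simple, put $c_\theta=-\theta^{-1}\operatorname{Res}_\theta g$. We then have the two expansions of the roots method,
\begin{equation}\label{expansion}
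\Pr(W>u)=\sum_\theta c_\theta e^{-\theta u},\qquad
\Pr(N^->n)=\sum_\theta c_\theta\,a(\theta)^n-p\omega^n .
\end{equation}
We define
\[
K=\sum_\theta|c_\theta|,
\]
and put $K=\infty$ if $g$ has a multiple pole. Since $\sum_\theta c_\theta=\Pr(W>0)$, when the poles are simple we have
\begin{equation}\label{novac}
K\le1+2\sum_{\theta\ne\gamma}|c_\theta| .
\end{equation}

\noindent{\bf Remark.} The number $K$ determines the precision needed in (\ref{expansion}). Relative errors of size $\eta$ in the coefficients can change the value obtained for $\Pr(W>0)$ by $\eta K$. Conversely, suppose that all the coefficients and all the exponents $\theta$ carry relative errors of at most $\eta\le1/(2m)$. By Lemma \ref{count}, each exponential changes by at most $\eta|\theta|ue^{-u\re\theta/2}\le\eta m$. So $\Pr(W>u)$ changes by at most $(m+1)\eta K$, uniformly in $u$.

\section{Analysis of the roots as the load varies}

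\subsection{The number of loads with a repeated root}

We assume in this subsection that $a$ does not vanish at any eigenvalue of $-\bL_0$. This says that $z=0$ is not a root in the sense of \cite{bca}. It holds, for example, if $\bL_0$ has real eigenvalues or if $A$ is infinitely divisible.

\begin{theorem}\label{distinct}
Make the above assumption, and consider equation (\ref{char}) for the thinned streams, $\kappa\in\KK$. If the polynomial $P(\theta,z)$ has a repeated factor, there is a repeated root for every $\kappa$. Otherwise there is a repeated root for at most $m(m-1)$ values of $\kappa$. For renewal service with $b$ of degree $m$, there is a repeated root for at most $2m-2$ values of $\kappa$.
\end{theorem}
\begin{proof}
The polynomial $P$ has total degree $m$ and contains the term $\theta^m$. So a factor of total degree $n$ has degree $n$ in $\theta$, and by the deformation argument of Lemma \ref{count} it contributes exactly $n$ roots. This proves the first statement.

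Now let $P$ be a product of $k$ distinct irreducible factors, of which $k_0$ do not involve $z$. At a root, $z=a_\kappa(\theta)$ satisfies $0<|z|<1$, and (\ref{thin}) can be solved for $\kappa$:
\[
\kappa=\chi(\theta,z):=\frac{z(1-a(\theta))}{a(\theta)(1-z)} .
\]
Thus each of the $s$ singular points of the affine curve $P=0$ is a root for at most one $\kappa$. At a smooth point, the multiplicity of a root is the intersection multiplicity of the curve with the graph of $a_\kappa$. This is the order of vanishing of $\chi-\kappa$ along the curve, and it equals 1 on the $k_0$ lines $\theta=\text{constant}$. Let $X$ be the compact Riemann surface, possibly disconnected, that normalizes the other components, and let $\mathfrak g$ be its total genus. It remains to count critical points of $\chi$ on $X$.

Fix a compact interval in $\KK$. As $a_\kappa(\tau)$ increases with $\kappa$, the proof of Lemma \ref{count} gives one region $D=\{\re\theta>\tau,\ |\theta|<\tau^{-1}\}$ containing the roots for all $\kappa$ in the interval. Choose a thin open rectangle $\mathcal U\subset\mathbb C\setminus\{0\}$ around the interval such that, for $\kappa\in\overline{\mathcal U}$, we have $|a_\kappa|<1$ on $\overline D$ and there is no root on $\partial D$. Let $\Omega$ consist of the points of $X$ with $\theta\in D$ and $z=a_\kappa(\theta)$ for some $\kappa\in\mathcal U$. Then $\chi:\Omega\to\mathcal U$ is a proper analytic map of degree $m-k_0$.

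After shrinking $\mathcal U$ slightly, no critical value lies on its boundary, and $\Omega$ is the interior of a compact bordered surface. It has at most $m-k_0$ boundary curves, since each covers $\partial\mathcal U$. It has at least $k-k_0$ components, since each factor contributes a root. Its total genus is at most $\mathfrak g$. Its Euler characteristic is therefore at least $2(k-k_0)-2\mathfrak g-(m-k_0)$. By the Riemann--Hurwitz formula, $\chi$ has at most $2m-2k+2\mathfrak g$ critical points in $\Omega$.

The genus formula for a reduced plane curve of degree $m$ with $k$ components gives $\mathfrak g+s\le\frac12(m-1)(m-2)+k-1$. So the number of exceptional $\kappa$ in the interval is at most
\[
2m-2k+2\mathfrak g+s\le m(m-1),
\]
and the interval was arbitrary. In the renewal case $P=\det(\theta\bI+\bL_0)(1-zb(\theta))$. If $b$ has degree $m$, then $P$ is irreducible and the curve is the graph $z=1/b(\theta)$. Thus $k=1$ and $\mathfrak g=s=0$.
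\end{proof}

Distinctness alone says nothing about the size of $K$. The next two subsections prepare the quantitative results.

\subsection{Roots far from the poles}

Fix $n\ge2$ and points $\mu_1,\dots,\mu_n\in\HH$, not necessarily distinct, with $|\mu_j|\le n\re\mu_j$. Call a function $f$ \emph{admissible} if the following two conditions hold.
\begin{itemize}
\item In some strip $0\le\re\theta\le\tau$ we have $f(\theta)=1-Ee^{\theta X}$, where $X$ has a finite negative mean and $Ee^{\tau X}<\infty$.
\item $f$ is meromorphic in $\HH$ and bounded near infinity, and its poles, counted with multiplicity, are among the $\mu_j$.
\end{itemize}
Convex combinations of admissible functions are admissible. The following form of the Wiener--Hopf factorization is classical.

\begin{lemma}\label{wh}
An admissible $f$ can be written as $f=RF$, where $F$ is analytic with $\re F>0$ in $\HH$, and $R$ is rational of degree at most $n$ with $R(\infty)=1$. The zeros and poles of $R$ are those of $f$ in $\HH$. Moreover $\re R>0$ in the left half-plane, and $R(-u)$ is non-decreasing in $u>0$.
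\end{lemma}
\begin{proof}
Let $H_+$ and $H_-$ be the strict ascending and weak descending ladder heights of the random walk with step $X$. The first is defective. The second is proper, non-positive and not identically zero. Put $R=1-E[e^{\theta H_+};H_+<\infty]$ and $F=1-Ee^{\theta H_-}$. Then $f=RF$ on the imaginary axis, see Asmussen \cite[Chapter VIII]{asmussen}. The statements on real parts and monotonicity are immediate.

Take $\tau>0$ with $Ee^{\tau X}\le1$. By optional stopping, $R$ is analytic and bounded in $\re\theta<\tau$. It continues to $\HH$ as $f/F$, and $|F|\ge F(\tau/2)>0$ for $\re\theta\ge\tau/2$. Hence $R$ is meromorphic in the plane and bounded at infinity, so it is rational. Letting $\theta\to-\infty$ gives $R(\infty)=1$.
\end{proof}

We shall use the Schwarz lemma in this form: if $F$ is analytic with positive real part in a half-plane, then $|F'/F|$ is at most the reciprocal of the distance to the boundary. A \emph{box of level $l$} is a set $\{2^l\le\re\theta\le2^{l+1},\ 2^lk\le\im\theta\le2^l(k+1)\}$ with $k,l$ integers. For $\zeta\in\HH$ put $B_\zeta(\theta)=(\theta-\zeta)/(\theta+\bar\zeta)$.

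\begin{lemma}\label{far}
There is a set $\NN\subset\HH$, depending only on the $\mu_j$ and $\gamma$ and covered by $Cn\log n$ boxes, with the following property. Let $f$ be admissible, and let $\theta\in\HH\setminus\NN$ be a zero of $f$. Then this zero is simple and different from $\gamma$. If the poles of a rational transform $g=Ee^{\theta W}$, counted with multiplicity, are among the zeros of $f$ together with one extra pole at $\gamma$, then $|\theta^{-1}\operatorname{Res}_\theta g|\le8$.
\end{lemma}
\begin{proof}
For $\theta=x+iy$ and $\zeta=\xi+i\eta$ in $\HH$, put $\theta^\circ=-3x+iy$ and
\[
k_\theta(\zeta)=x\re\frac1{\zeta-\theta^\circ}=\frac{x(\xi+3x)}{(\xi+3x)^2+(\eta-y)^2}.
\]
Call $\mu_j$ \emph{small} for $\theta$ if $|\mu_j|\le x/(1600n^3)$. Let $\NN$ consist of the $\theta$ for which
\[
\sum_{\mu_j\text{ not small}}k_\theta(\mu_j)\ge\frac1{50}\qquad\text{or}\qquad|B_\gamma(\theta)|\le\frac12 .
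\]

{\it Covering.} The second condition accounts for $C$ boxes. Suppose the first holds in a box of level $l$. A point with $|\mu_j|>100n^2x$ has $k_\theta(\mu_j)\le x/\re\mu_j<1/(100n)$. So the indices in
\[
I_l=\{j:\ 2^l/(1600n^3)\le|\mu_j|\le200n^22^l\}
\]
contribute at least $1/100$ to the sum. Now $k_\theta(\zeta)$ changes by a bounded factor as $\theta$ moves within a box, and $\int k_\theta(\zeta)\,dy=\pi x$. Hence at most $C|I_l|$ boxes of level $l$ are involved. Each $j$ belongs to at most $C\log n$ of the sets $I_l$, which gives the covering.

{\it Small poles are matched by small zeros.} Let $\theta\notin\NN$ be a zero of $f=RF$. Below, $\zeta$ runs over the zeros and $\mu$ over the poles of $R$, with multiplicity. Suppose that $s$ of these poles are small, and put $u=x/(400n^2)$. Since $R(-u)$ is positive and non-decreasing,
\[
\sum_\zeta\re\frac u{u+\zeta}\ \ge\ \sum_\mu\re\frac u{u+\mu}\ \ge\ s\Big(1-\frac1{4n}\Big)\ \ge\ s-\frac14 .
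\]
Each term on the left is at most 1, and the terms with $|\zeta|>4nu$ add up to at most $1/4$. So at least $s$ zeros satisfy $|\zeta|\le x/(100n)$. Pair $s$ of them with the small poles. The gradient of $k_\theta$ is at most $1/(9x)$ in $\HH$. The sums of $k_\theta$ over the paired zeros and over the small poles therefore differ by at most $1/450$.

{\it Isolation.} The Schwarz lemma for $R$ at the point $\theta^\circ$ gives $\sum_\zeta k_\theta(\zeta)\le\frac13+\sum_\mu k_\theta(\mu)$. Remove the paired zeros and one copy of $\theta$, for which $k_\theta(\theta)=1/4$. The sum of $k_\theta$ over the remaining zeros is at most $\frac1{12}+\frac1{50}+\frac1{450}<\frac19$. We have
\[
1-|B_\zeta(\theta)|^2=\frac{4x\xi}{(\xi+x)^2+(\eta-y)^2}\le\min\Big(\frac92k_\theta(\zeta),\ \frac{4\xi}x\Big),
\]
where the first bound uses $8\xi(\xi+3x)\le9(\xi+x)^2$. Use the first bound for the remaining zeros and the second for the paired ones. The total is at most $\frac12+\frac1{25}<\frac34$. Hence the product of $|B_\zeta(\theta)|$ over all the zeros, one copy of $\theta$ excepted, is at least $1/2$. In particular $\theta$ is simple.

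Finally, $gB_\gamma\prod_\zeta B_\zeta$ is rational, has no pole in $\overline\HH$, and is bounded by 1 on the imaginary axis. It is therefore bounded by 1 at $\theta$. This gives $|\operatorname{Res}_\theta g|\cdot\frac1{2x}\cdot\frac12\cdot\frac12\le1$.
\end{proof}

\subsection{The speed of the roots}

Let $f_0$ and $f_1$ be admissible, and put $h=-f_0/f_1$. As $t>0$ varies, the solutions of $h(\theta)=t$ move with velocity $d\theta/d\log t=h/h'$. We define their \emph{speed} by
\[
v(\theta)=\frac{|h(\theta)|}{d(\theta)\,|h'(\theta)|}.
\]
At a zero of $f_0+tf_1$ where $f_1$ is finite and non-zero, we have $h=t$ and
\begin{equation}\label{speed}
\frac h{h'}=\frac{f_0}{f_0'+tf_1'}=\frac{-tf_1}{f_0'+tf_1'} .
\end{equation}
For all but countably many $t$, the solutions of $h=t$ are simple and different from $\gamma$. For such $t$ put
\[
Y(t)=\sum_{\theta\in\NN,\ h(\theta)=t}(v(\theta)-2)^+ .
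\]

\begin{proposition}\label{locus}
For all admissible $f_0,f_1$ and every $T\ge2$,
\[
\int_0^\infty\min(Y(t),T)\,\frac{dt}t\le Cn\log^2(nT).
\]
\end{proposition}

The proof uses the following estimate, which is proved in Appendix A.

\begin{lemma}\label{crofton}
Let $Q$ be a square of side $r$ with sides parallel to the axes. Let $h$ be meromorphic in the concentric disc of radius $2r$, and suppose that there
\[
\frac{h'}h=\sum_{i=1}^s\frac{\pm1}{\theta-\zeta_i}+\psi,
\]
with $\psi$ analytic, $r|\psi|\le M$ and $M\ge1$. Then for $T\ge2$ the set
\[
\{\theta\in Q:\ h(\theta)>0,\ \ 1/T\le r|h'/h|\le1\}
\]
has length at most $Cr(s+\log(MT))$.
\end{lemma}

\noindent{\bf Proof of Proposition \ref{locus}:} By Lemma \ref{wh} and the Schwarz lemma,
\begin{equation}\label{logder}
\frac{h'}h=\sum_\zeta\frac{\pm1}{\theta-\zeta}+\psi_0,\qquad|\psi_0(\theta)|\le\frac2{\re\theta},
\end{equation}
where $\psi_0$ is analytic in $\HH$ and the sum has at most $4n$ terms.

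{\it Step 1: the neighbourhood of $\gamma$.} Put $\Lambda=C_0n^2T$, with $C_0$ a large absolute constant. From the punctured disc $0<|\theta-\gamma|<\gamma/\Lambda$, remove the points for which $|\theta-\gamma|/|\zeta-\gamma|\in[1/\Lambda,\Lambda]$ for some $\zeta\neq\gamma$. What is left consists of at most $4n+1$ annuli $r_1<|\theta-\gamma|<r_2$, with $r_1\ge0$. For each annulus, every $\zeta$ satisfies either $|\zeta-\gamma|\le r_1/\Lambda$ or $|\zeta-\gamma|\ge\Lambda r_2$. By (\ref{logder}) there is an integer $k$ such that, throughout the annulus,
\[
\Big|(\theta-\gamma)\frac{h'}h-k\Big|\le\frac{Cn}\Lambda\Big(\frac{r_1}{|\theta-\gamma|}+\frac{|\theta-\gamma|}{r_2}\Big).
\]
If $k\ne0$, then $v\le2$ in the annulus, and the annulus contributes nothing to $Y$. If $k=0$, integration along radii and circles shows that $\log|h|$ oscillates by at most $Cn/\Lambda$ in the annulus. The values $t$ attained in annuli of this second kind thus have logarithmic measure at most $Cn^2/\Lambda\le C/T$. They contribute at most $C$ to the integral.

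{\it Step 2: the rest of $\NN$.} Take a Whitney decomposition of $\HH\setminus\{\gamma\}$ into dyadic squares $Q$, with sides $r_Q$ such that $10r_Q\le d(\theta)\le Cr_Q$ on $Q$. The concentric discs of radius $3r_Q$ have bounded overlap. Keep only the squares that meet $\NN$ outside the annuli of Step 1.

Where $|\theta-\gamma|\ge\gamma/2$ we have $d(\theta)\ge\re\theta/3$, so each box of Lemma \ref{far} needs $C$ squares. The part with $|\theta-\gamma|<\gamma/2$ lies in $Cn\log\Lambda$ dyadic rings about $\gamma$, and each ring needs $C$ squares. So at most $Cn\log(nT)$ squares are kept.

Let $s_Q$ be the number of points $\zeta$ within $3r_Q$ of the centre of $Q$. Then $\sum_Qs_Q\le Cn$, and by (\ref{logder}) Lemma \ref{crofton} applies to $Q$ with $s=s_Q$ and $M=Cn$. On $Q$, the condition $2<v\le T'$ implies $1/(CT')\le r_Q|h'/h|\le1$. Along the curve $h>0$ we have $v\,dt/t=|d\theta|/d(\theta)$. Hence, summing over the solutions of $h=t$ in the squares kept,
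\begin{equation}\label{band}
\int_0^\infty\sum_{2<v(\theta)\le T'}v(\theta)\,\frac{dt}t\le Cn\log(nT)\log(nT'),\qquad T'\ge T .
\end{equation}
With $T'=T$ this bounds the contribution of the speeds up to $T$. With $T'=2^{i+1}T$, $i\ge0$, it shows that the values $t$ for which one of these solutions has speed above $T$ have logarithmic measure at most
\[
\sum_{i\ge0}\frac{Cn\log(nT)\log(2^{i+1}nT)}{2^iT}\le\frac{Cn\log^2(nT)}T .
\]
The integrand is at most $T$ on this set, and the proposition follows.\hfill$\Box$

\section{The coefficients for renewal service}

We now come to the main result. Write $K(\kappa)$ for the value of $K$ when the arrivals are thinned with probability of retention $\kappa$.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Take any inter-arrival distribution with finite mean, any phase-type renewal service of order $m$, and any $\gamma\in(0,\infty]$. Then for $0<\varepsilon<1/2$,
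\[
K(\kappa)\le\frac{C\,m\log^2(m/\varepsilon)}\varepsilon
\]
for all $\kappa\in\KK$ outside a set of logarithmic measure at most $\varepsilon$.
\end{theorem}
\begin{proof}
It is enough to obtain an exceptional set of measure $C\varepsilon$. We may assume $\rho<1$. Otherwise we first thin the stream with $\kappa=e^{-\varepsilon}/\rho$, which discards a part of $\KK$ of measure $\varepsilon$.

Let $n=m$, and let the $\mu_j$ be the eigenvalues of $-\bL_0$. They satisfy $|\mu_j|\le m\re\mu_j$ by Lemma \ref{count} with $r=0$. The functions $f_0=1-a$ and $f_1=1-ab$ are admissible, with steps $-A$ and $S-A$. Put $t=\kappa/(1-\kappa)$. From (\ref{thin}),
\[
1-a_\kappa=\frac{f_0}{1-(1-\kappa)a},\qquad
1-a_\kappa b=\frac{(1-\kappa)(f_0+tf_1)}{1-(1-\kappa)a}.
\]
For renewal service $\by$ is a scalar multiple of $\bb$, and $\bb\bP=b\bb$. So (\ref{gform}), applied to the thinned queue, becomes
\begin{equation}\label{grenewal}
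g=\frac{\by\be}{1-a_\kappa b}=\frac{\by\be}{1-a_\kappa}\cdot\frac{f_0}{(1-\kappa)(f_0+tf_1)} .
\end{equation}
As $f_0$ has no zeros or poles in $\HH$, the zeros of $f_0+tf_1$ are exactly the solutions of $h=t$. Discard the countably many $t$ for which one of them is repeated or equals $\gamma$. Then (\ref{speed}) and (\ref{grenewal}) give, at each zero $\theta$,
\begin{equation}\label{velocity}
c_\theta=-\frac{\by(\theta)\be}{1-a_\kappa(\theta)}\cdot\frac{d\log\theta}{d\log\kappa}.
\end{equation}
Since $|1-a_\kappa(\theta)|\ge1-a_\kappa(\re\theta)$, the bound (\ref{ybound}) yields $|c_\theta|\le3v(\theta)/(1-\kappa)$.

We use this for the zeros in $\NN$, and Lemma \ref{far} with $f=(f_0+tf_1)/(1+t)$ for the others. There are at most $m$ zeros, so
\begin{equation}\label{sumc}
\sum_{\theta\ne\gamma}|c_\theta|\le8m+\frac{6m}{1-\kappa}+\frac{3Y(t)}{1-\kappa}.
\end{equation}
Discard the values $\kappa>1-\varepsilon$, whose measure is at most $2\varepsilon$. Since $dt/t=d\kappa/(\kappa(1-\kappa))$, Proposition \ref{locus} gives
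\[
\int_0^1\min\Big(\frac{Y(t)}{1-\kappa},T\Big)\frac{d\kappa}\kappa
\le\int_0^\infty\min(Y(t),T)\,\frac{dt}t\le Cm\log^2(mT).
\]
Take $T=C_1\varepsilon^{-1}m\log^2(m/\varepsilon)$ with $C_1$ a large absolute constant. By Markov's inequality, $Y(t)/(1-\kappa)<T$ outside a set of measure $\varepsilon$. The theorem follows from (\ref{sumc}) and (\ref{novac}).
\end{proof}

\noindent{\bf Remark.} In the $M/PH/1$ queue without vacations, $\by\be=(1-\rho)(1-a)$, and (\ref{velocity}) reads $c_\theta=-\rho(1-\rho)\,d\log\theta/d\rho$. For Poisson arrivals the theorem covers the whole range $0<\rho<1$ in the usual sense. For other arrivals it also has a local meaning. Any stable $GI/PH/1$ queue can be brought to $K\le C\delta^{-1}m\log^2(m/\delta)$ by deleting arrivals independently with a suitable probability less than $\delta<1/2$.

\section{The coefficients for correlated service}

\subsection{Failure at every load}

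A root that does not move with the load escapes the argument above. For renewal service such a root has no coefficient. For correlated service it may have a very large one.

\begin{theorem}\label{fail}
For each $m\ge3$ there are two $MSP$s of order $m$, with $\mu^*=1$, having the following properties.
\begin{itemize}
\item[(a)] For the first, $g$ has a pole of order $m-1$ at $\theta=2$, for every inter-arrival distribution with $\lambda<1$ and every $\gamma\in(2,\infty]$. Thus $K=\infty$, and $\Pr(N^->n)$ is not a finite linear combination of geometric sequences.
\item[(b)] For the second, with Poisson arrivals of any rate $\rho<1$ and no vacations, the roots are $1-\rho,2,3,\dots,m$, and
\[
K\ge\frac{\rho(1-\rho)(2^{m-1}-m)}{8(m+1)} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $k=m-1$, and let $Z$ be a sum of $k$ independent exponential stages with rates $\nu_1,\dots,\nu_k$. Take $\nu_j=1$ in (a) and $\nu_j=j$ in (b). Hold each point of a Poisson process of rate 1 until an independent copy of $Z$ expires or the next point occurs, whichever is earlier. The release times are the service completions, so $\mu^*=1$.

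Phase $j\ge1$ means that a point is held and its timer is in stage $j$. Phase 0 means that no point is held. The matrix $\bL_0$ has the transitions $0\to1$ at rate 1 and $j\to j+1$ at rate $\nu_j$, $1\le j<k$. The matrix $\bL_1$ has the transitions $j\to1$ at rate 1, $1\le j\le k$, and $k\to0$ at rate $\nu_k$.

Services start only in phases 0 and 1. With $\sigma=1/(1-\theta)$ and $\psi=\prod_j\nu_j/(\nu_j+1-\theta)$,
\[
\Phi_{10}=\psi,\qquad\Phi_{11}=\sigma(1-\psi),\qquad\Phi_{0j}=\sigma\Phi_{1j}.
\]
It follows that $P(\theta,z)=(\theta-1+z)\prod_j(\theta-1-\nu_j)$. Solving the two equations for these phases in (\ref{gform}) gives
\begin{equation}\label{gexample}
g=y_0+y_1+\frac{a\,(\sigma y_0+y_1)(1-\theta\psi)}{1-\theta-a}.
\end{equation}

Let $\theta\in(0,\gamma)$ be real. In (\ref{ydef}), condition on the time $u$ that the service spends in the phases $1,\dots,k$. This gives
\[
y_0=\int_0^\infty G(u)e^{-u}f_Z(u)\,du,\qquad y_1=\int_0^\infty G(u)e^{-u}\Pr(Z>u)\,du,
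\]
where $f_Z$ is the density of $Z$ and the same function $G\ge0$ appears in both integrals. As $\Pr(U>0)>0$, the function $G$ is positive on a set of positive measure. One stage of $Z$ has rate 1. If $Z'$ is the sum of the others, then $f_Z(u)=\Pr(Z'\le u<Z)<\Pr(Z>u)$. Hence $0\le y_0<y_1$.

(a) At $\theta=2$ we have $\sigma y_0+y_1=y_1-y_0>0$, $a>0$ and $1-\theta-a\ne0$. So (\ref{gexample}) inherits the pole of order $k$ from $\psi=(2-\theta)^{-k}$. The other possible poles are $\gamma$ and the root of $1-\theta=a(\theta)$, and both are real. Since $a'<0$ on $(0,\infty)$, equation (\ref{length}) shows that $\Pr(N^->n)$ contains $a(2)^n$ multiplied by a polynomial in $n$ of degree exactly $m-2$.

(b) Now $a=\rho/(\rho+\theta)$ and $y_0+y_1=(1-\rho)\theta/(\rho+\theta)$. Take $\theta=1+j$ with $2\le j\le k$. Then $\sigma=-1/j$, so $\sigma y_0+y_1\ge y_1/2\ge3(1-\rho)/16$. The residue of $\psi$ has modulus $j\binom kj$. Therefore
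\[
|c_\theta|=a\,(\sigma y_0+y_1)\frac j{j+a}\binom kj\ge\frac\rho{m+1}\cdot\frac{3(1-\rho)}{16}\cdot\frac23\binom kj .
\]
Summing over $j$ completes the proof.
\end{proof}

Thus a purely geometric expansion, as used in \cite{bca}, can fail at all loads with only three service phases. Part (b) shows that well-separated roots are no safeguard.

\subsection{A small random change of the service process}

Consider any $GI/MSP/1/\infty$ queue with $\rho<1$ and phases $1,\dots,m$. Add a phase 0, which completes no service and leads to phase 1 at rate $\lambda$. Keep the notation $\bL_0,\bL_1,\bl,\bP$ for the enlarged matrices. Draw independent $t_0,\dots,t_m$ uniformly from $[1,2]$, once and for all, and put $\beta_j=t_j/\sum_it_i$. The \emph{modified queue} has the service process
\[
\big(\bL_0,\ (1-\delta)\bL_1+\delta\,\bl\bb\big).
\]
That is, at each service completion the next phase is redrawn from $\bb$ with probability $\delta$.

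Let $X_j$ be the sum of $S-A$ over the customers served between one redrawing and the next, given that the first of them starts in phase $j$. Its law does not depend on $\bb$. As $\delta\to0$ we have $\delta EX_j\to1/\mu^*-1/\lambda<0$. So all the $EX_j$ are negative when $\delta$ is below a threshold depending on the queue, and the modified queue is then stable for every $\bb$.

\begin{theorem}\label{repair}
Let $\delta\in(0,1)$ be so small that $EX_j<0$ for all $j$. Let $\gamma\in(0,\infty]$ and $0<\varepsilon<1/2$. With probability at least $1-\varepsilon$ over the choice of $\bb$, the modified queue satisfies
\[
K\le\frac{C\,m^3\log^2(m/\varepsilon)}{\delta\varepsilon},
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
The column vector $\bv$ with entries $\varphi_j=Ee^{\theta X_j}$ satisfies
\begin{equation}\label{cycle}
\bv=\delta a\bP\be+(1-\delta)a\bP\bv .
\end{equation}
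Hence $\bv=-\delta a\,(\theta\bI+\bL_0+(1-\delta)a\bL_1)^{-1}\bl$. Put $n=m+1$. As the points $\mu_j$ take $\lambda$ and the $m$ zeros given by Lemma \ref{count}, for the original $MSP$, with $r=1-\delta$. Then each $f_j=1-\varphi_j$ is admissible, and so is $f=\sum_j\beta_jf_j$. From $\varphi_0=\lambda\varphi_1/(\lambda-\theta)$ we get
\begin{equation}\label{bezout}
\lambda f_1-(\lambda-\theta)f_0=\theta .
\end{equation}

The modified service kernel is $\widetilde\bP=(1-\delta)\bP+\delta\bP\be\bb$. By (\ref{cycle}), $(\bI-a\widetilde\bP)(f\be+\bv/\delta)=f\be$. So (\ref{gform}), applied to the modified queue, gives
\[
g=\by\be+\frac{\by\bv}{\delta f}.
\]
Almost surely, at each pole of $\bv$ the function $f$ has a pole of the largest order occurring among the $f_j$. Then the poles of $g$ are among the zeros of $f$ and $\gamma$, and all the $f_j$ are finite at the zeros of $f$.

For each $j$, condition on the $t_i$ with $i\ne j$. Apply Proposition \ref{locus} to the pair consisting of $\sum_{i\ne j}t_if_i/\sum_{i\ne j}t_i$ and $f_j$, with $t=t_j/\sum_{i\ne j}t_i$. Denote the corresponding speed and sum by $v_j$ and $Y_j$. The conditional density of $\log t$ is at most 2, so
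\begin{equation}\label{EY}
E\min(Y_j,T)\le Cn\log^2(nT).
\end{equation}

At a zero $\theta$ of $f$, choose $j$ to maximize $|f_j(\theta)|$. By (\ref{bezout}), $1\le(1+2\lambda/|\theta|)|f_j|$. In particular $f_j\neq0$ there. So, almost surely, every zero of $f$ is simple and different from $\gamma$, and (\ref{speed}) gives $v_j=\beta_j|f_j|/(d(\theta)|f'|)$. Every entry of $\bv$ has modulus at most $1+|f_j|\le(2+2\lambda/|\theta|)|f_j|$. Using (\ref{ybound}), the inequality $1-a(x)\le\min(1,x/\lambda)$, and $\beta_j\ge1/(2n)$, we obtain
\[
|c_\theta|=\frac{|\by\bv|}{\delta|\theta||f'|}\le\frac{12|f_j|}{\delta\,d(\theta)|f'|}\le\frac{24n}\delta\,v_j(\theta).
\]
Together with Lemma \ref{far} for the zeros outside $\NN$, this gives
\[
\sum_{\theta\ne\gamma}|c_\theta|\le8n+\frac{24n}\delta\Big(2n+\sum_jY_j\Big).
\]
By (\ref{EY}), $\Pr(\sum_jY_j\ge T)\le Cn^2\log^2(nT)/T$. Take $T=C_1\varepsilon^{-1}n^2\log^2(n/\varepsilon)$ with $C_1$ large, and use (\ref{novac}).
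\end{proof}

\section{Examples and discussion}\label{examples}

Two examples show how far Theorem \ref{main} can be improved. Both have renewal service, no vacations, and hyper-exponential arrivals with
\begin{equation}\label{hyper}
a(\theta)=\frac{qN}{N+\theta}+\frac{1-q}{1+N\theta},\qquad0<q<1 .
\end{equation}
Without vacations, $W$ is distributed as the maximum of a random walk. Thus $g=R(0)/R$, where $R$ is the factor of $1-ab$ in Lemma \ref{wh}, see \cite[Chapter VIII]{asmussen}. Suppose that the inter-arrival transform tends to a constant $z\in(0,1)$, locally uniformly in $\HH$. By Hurwitz's theorem the zeros of $R$ converge to those of $1-zb$, all of which lie in $\HH$. Hence
\begin{equation}\label{limit}
g\to\frac{1-z}{1-zb},\qquad\text{and}\qquad c_\theta\to\frac{1-z}{z\theta b'(\theta)}\quad\text{at each simple zero of }1-zb .
\end{equation}

\begin{proposition}\label{sharp}
For all large $m$ there is a stable $H_2/PH/1$ queue, with at most $m$ service phases, for which $K(\kappa)\ge cm/\log m$ for every $\kappa\in[1/2,1]$.
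\end{proposition}
\begin{proof}
Let $L\ge3$ and $k=\lceil\log L\rceil$. Take the Erlang mixture of order $Lk$ given by
\[
b(\theta)=\frac1L\sum_{l=1}^L(1-\theta/M^l)^{-k}.
\]
Put $q=1/2$ in (\ref{hyper}). As $N\to\infty$, the load tends to 0 and $a_\kappa\to z=\kappa/(1+\kappa)\in[1/3,1/2]$.

Fix $l$, put $\theta=M^l\zeta$, and let $M\to\infty$. Then $b\to((1-\zeta)^{-k}+L-l)/L$, locally uniformly for $\zeta\ne0,1$. The equation $zb=1$ becomes
\[
(1-\zeta)^{-k}=\Lambda,\qquad\Lambda=L/z-L+l\in[L,3L].
\]
It has $k$ simple solutions, with $e^{-2}\le|1-\zeta|<1$. At each of them the coefficient in (\ref{limit}) has limiting modulus
\[
\frac{1-z}z\cdot\frac{L|1-\zeta|}{k\Lambda|\zeta|}\ge\frac1{6e^2k}.
\]
There are $Lk$ such coefficients, and the limits are uniform in $\kappa$ by compactness. Choosing $M$ and then $N$ large gives $K(\kappa)\ge L/(7e^2)$. Take the largest $L$ with $Lk\le m$.
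\end{proof}

The second example explains why we vary the load by thinning. Take $b=(1-\theta)^{-2}(1-\theta/3)^{-1}$ and $q=32/81$. Then $1-qb$ has a double zero at $\theta=7/3$. Multiply the inter-arrival times in (\ref{hyper}) by any factor between $N^{-1/2}$ and $N^{1/2}$. As $N\to\infty$ the queue is stable and the transform still tends to $q$, uniformly in the factor. The limit in (\ref{limit}) has a double pole, which is impossible if $K$ stays bounded along a subsequence. So $K\to\infty$ uniformly over this whole range of time scales, with $m=3$.

Hence no bound in terms of $m$ alone can hold at all loads. Moreover, Theorem \ref{main} has no analogue for time scaling that is uniform in the inter-arrival distribution.

\section{Conclusions and future scope}

We have shown that the expansions of the roots method are well conditioned for every $GI/PH/1$ queue, with or without a single exponential vacation, at all loads obtained by thinning outside a small exceptional set. The worst-case cancellation at such loads is linear in the number of phases, up to logarithms. For correlated service there is no such guarantee, but a small random modification of the service process gives a polynomial bound with high probability.

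Several questions remain. Our bounds concern the waiting time and the pre-arrival system length summed over the phases; we have not bounded the coefficients of the individual phases. They describe the expansion itself and are not a rounding-error analysis of a particular root finder. The logarithmic gap between Theorem \ref{main} and Proposition \ref{sharp} is open, and we do not know whether the exponent 3 in Theorem \ref{repair} can be lowered. It would also be useful to identify the non-exponential inter-arrival distributions for which time scaling works as well as thinning.

\section*{Appendix A}

{\bf Proof of Lemma \ref{crofton}:} Scale so that $r=1$, and put $q=h'/h$. Replace $\psi$ by its Taylor polynomial of degree $\lceil C\log(MT)\rceil$ at the centre of $Q$. This gives a rational function $\tilde q$, of degree at most $D=C(s+\log(MT))$, with $|q-\tilde q|\le1/(10T)$ on $Q$. The set to be measured is contained in $E_1\cup E_2$, where
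\[
E_1=\{\theta\in Q:\ 0.9/T\le|\tilde q|\le1.1,\ \ |\re\tilde q|\ge|\im\tilde q|\}
\]
and $E_2$ is defined by reversing the last inequality.

On $E_1$ we have $|q-\tilde q|\le|\tilde q|/9$. It follows that $0<|q|\le1.2$ and $|\re q|\ge|q|/2$. The curve $h>0$ has tangent direction $\bar q$. Its length in $E_1$ is therefore at most twice the integral, over the vertical lines meeting $Q$, of the number of its points in $E_1$ on the line.

On a vertical line, $E_1$ is defined by a bounded number of polynomial inequalities of degree at most $CD$. So it consists of at most $CD$ intervals, some of which may be single points. On each interval the derivative of $\arg h$ is $\re q$, which has constant sign and modulus at most $1.2$. The interval has length at most 1, so it contains at most one point with $h>0$.

The length in $E_1$ is thus at most $CD$. The same argument with horizontal lines applies to $E_2$.\hfill$\Box$

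\end{document}
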